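\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Etr}{\mathcal{E}_{tr}}
\newcommand{\Ep}{\mathcal{E}_{partition}}
\newcommand{\rf}{\mathrm{ref}}

\title{Recovering Partially Invariant Features\\ via a Projection and a Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under concept drift, Invariant Risk Minimization (IRM) can discard features that are useful for prediction. The main theorem of Choraria, Ferwana, Mani and Varshney (2023) bounds from below the probability that such a feature is recovered when IRM is trained only on environments near a reference. We give a short, self-contained proof in two steps. By Pythagoras' theorem, the IRM solution is the shortest vector in the affine hull of the environments' weight vectors, so it keeps every weight they share. A swap of two coordinates then bounds the probability that the weight of interest is shared. The proof gives the full original bound and does not need the original sufficiency assumption. We also treat the companion theorem on scrambled observations, whose bound on the number of environments we show to be false and correct.
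\end{abstract}

\section{Introduction}

A predictor fitted in one environment may fail in another because the correlations it relies on have changed. Invariant Risk Minimization (IRM) \citep{arjovsky} guards against this by requiring one classifier to be optimal in every training environment. The requirement has a cost under \emph{concept drift}, where even a causal feature can be lost because its weight varies.

\citet{choraria} propose to impose invariance only on a \emph{partition}: the training environments that an oracle reports to be close to a reference. Their main result (their Theorem~1) says that IRM on this partition recovers the reference weight of a chosen feature with probability at least $(p/(p+1))^N$, where $N$ is the size of the partition and $p$ is explicit. Their argument has two parts. The first expands two probabilities in terms of sums of non-identical Bernoulli variables, compares these with binomial probabilities, bounds the ratio of the last terms, and extends the bound to the other terms by monotonicity. The second analyzes the IRM constraints with the help of a \emph{sufficient} environment, in which all unwanted weights vanish.

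We replace the first part by a single swap, with no binomial coefficients and no comparison distribution. We replace the second by an orthogonal projection, which solves the IRM problem for any set of environments and so needs no sufficient one. Each step takes a few lines and invokes no earlier result on IRM. Sec.~\ref{sec:rw} discusses earlier work, Sec.~\ref{sec:theory} states the results, and Sec.~\ref{sec:discussion} concludes. The whole proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Related Work}\label{sec:rw}

\citet[Theorem~4]{arjovsky} characterize linear invariant predictors by an orthogonality condition, and observe that for the squared loss they form a non-convex intersection of ellipsoids. \citet{lazzaretto} take the same orthogonality, between prediction and residual, as their definition of invariance over time. The model, the oracle and the recovery theorem studied here are due to \citet{choraria}, as is the plan of first showing that the whole partition shares the weight of interest. Theirs is the only earlier proof that we know of. The partial invariance of \citet{goddard} is a different notion, concerning a factorization of class probabilities.

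The closest precedent for our projection step is the maximin effect of \citet[Theorem~1 and Eq.~(8)]{maximin}. They show that the largest predictor whose correlation with the residual is \emph{nonnegative} in every environment is the shortest vector in the \emph{convex} hull of the weight vectors. Our Lemma~\ref{lem:proj} is the counterpart for \emph{zero} correlation and the \emph{affine} hull. Our swap is an elementary instance of the switching method of combinatorics; see \citet{switching}. What we contribute is the observation that these two ideas suffice for the recovery theorem. For scrambled observations we reproduce the rank argument of \citet[Theorem~9]{arjovsky}, for which we claim no novelty.

\section{Theory}\label{sec:theory}

We recall the objective and the model, and then state the results.

\noindent\textbf{Notation:} Features and labels are set in boldface. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero coordinates. The affine hull of a set of vectors consists of their linear combinations with real coefficients summing to one.

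\subsection{Invariant Risk Minimization}

Environment $e$ supplies features $\bm X^e\in\R^c$ and a label $\bm y^e\in\R$. The risk of $\Phi\in\R^c$ is $R^e(\Phi)=\E(\bm y^e-\langle\Phi,\bm X^e\rangle)^2$. As in \citet{choraria}, we work with population risks and fix the scalar classifier at $w=1$. An \emph{IRM solution} over a finite nonempty set $\mathcal E$ of environments is then a minimizer of
\begin{equation}\label{eq:irm}
\sum_{e\in\mathcal E}R^e(\Phi)
\qquad\text{subject to}\qquad
\frac{d}{dw}R^e(w\Phi)\Big|_{w=1}=0\quad\text{for all }e\in\mathcal E.
\end{equation}

\subsection{Model}

The features $\bm x^e_1,\dots,\bm x^e_c$ are independent, with mean zero and variance one. The label is
\[
\bm y^e=\langle W^e,\bm X^e\rangle+\epsilon^e,\qquad W^e=(w^e_1,\dots,w^e_c),
\]
where the noise $\epsilon^e$ is independent of $\bm X^e$, with mean zero and variance $\sigma_e^2$. Thus
\begin{equation}\label{eq:risk}
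R^e(\Phi)=\|W^e-\Phi\|^2+\sigma_e^2 .
\end{equation}
In this model the non-convex problem \eqref{eq:irm} has an explicit solution.

\begin{lemma}\label{lem:proj}
The IRM solution over $\mathcal E$ exists and is unique. It is the shortest vector in the affine hull of $\{W^e:e\in\mathcal E\}$.
\end{lemma}

\noindent The proof (Appendix~\ref{app:lemma}) rests on the fact that the constraint, though quadratic in $\Phi$, is affine in $W^e$.

\medskip
\noindent\textbf{Example 1:} For two environments with weights $(1,1,1)$ and $(1,1,2)$, the affine hull is the line $\{(1,1,s):s\in\R\}$. The IRM solution is $(1,1,0)$, which keeps both shared weights.

\medskip
We now let the weights be random. Fix finite sets $A_1,\dots,A_c\subset\R$ with $A_1=\{w_{inv}\}$ and $|A_j|\ge2$ for $j\ge2$. The vectors $W^e$, $e\in\Etr$, are independent and uniform on $A=A_1\times\dots\times A_c$. A reference environment $e_\rf$ has fixed weights $W^\rf\in A$. (If it is itself one of the draws, condition on it and let $\Etr$ denote the others.) The oracle and the partition are
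\[
\omega(e)=\mathbf 1\big[\|W^e-W^\rf\|_0\le\delta\big],\qquad
\Ep=\{e\in\Etr:\omega(e)=1\}\cup\{e_\rf\}.
\]
Put $N=|\Ep|$. Since $N$ is random, probability bounds with $N$ in the exponent are conditional on the oracle's answers. By averaging, they also hold conditionally on $N$ alone.

Fix the index $i\ge2$ of the feature of interest, and put $k=|A_i|$ and $J=\{2,\dots,c\}\setminus\{i\}$. Call the partition \emph{pure} if $w^e_i=w^\rf_i$ for all its members. Let $W^*$ have $w_{inv}$ in coordinate $1$, $w_i^\rf$ in coordinate $i$, and zeros elsewhere. The original theorem has the following hypothesis (Assumption~2 there).

\begin{assumption}[Sufficiency]\label{ass:suff}
Some training environment has weight vector $W^*$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $0<\delta<c-1$ and $\alpha>1$, suppose that $|A_j|>\alpha k$ for all $j\in J$, and put
\[
p=\frac{(c-1-\delta)\alpha}{\delta}.
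\]
With probability at least $\big(\frac{p}{p+1}\big)^{N-1}$, the partition is pure and the IRM solution $\Phi$ over it satisfies:
\begin{enumerate}
\item[(a)] $\Phi_i=w_i^\rf$ and $\Phi_1=w_{inv}$;
\item[(b)] $\Phi=W^*$ if and only if $W^*$ is in the affine hull of $\{W^e:e\in\Ep\}$. In particular, $\Phi=W^*$ if an environment with weights $W^*$ belongs to the partition.
\end{enumerate}
This holds whether or not Assumption~\ref{ass:suff} is imposed.
\end{theorem}

\noindent The proof (Appendix~\ref{app:main}) moves a disagreement with the reference from coordinate $i$ to a coordinate in $J$. The oracle cannot see the move, and the new pattern of disagreements is at least $\alpha$ times as likely.

Part~(a) contains Theorem~1 of \citet{choraria}, which requires Assumption~\ref{ass:suff} and $\delta<(c-2)/2$, and has exponent $N$. (For $\delta=0$ the partition is always pure, and the conclusions hold surely.) Part~(b) says exactly when all the other features are discarded as well.

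\medskip
\noindent\textbf{Remark 1:} The original argument uses the sufficient environment inside the partition, which is the case singled out in~(b). Membership in $\Etr$ alone does not give $\Phi=W^*$. Take $c=5$, $i=2$, $\delta=1$, $\alpha=2$, $W^\rf=(1,1,1,1,1)$, $A_2=\{0,1\}$ and $A_3=A_4=A_5=\{0,\dots,4\}$. Let there be three training environments, one of them with weights $W^*=(1,1,0,0,0)$. The oracle rejects that one. Each of the other two, if accepted, differs from the reference in at most one coordinate. So one of the last three coordinates equals $1$ throughout the partition, and by Lemma~\ref{lem:proj} it equals $1$ in $\Phi$.

\subsection{Partitioning with Scrambled Observations}

Theorem~2 of \citet{choraria} carries the result over to a learner who sees only a fixed linear mixture $\tilde{\bm X}^e\in\R^d$ of $\bm X^e$ and of arbitrary square-integrable spurious features. Some matrix $\tilde S$ is assumed to satisfy $\tilde S\tilde{\bm X}^e=(\bm x^e_1,\bm x^e_i)^\top$ in every environment. Put
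\[
B=\tilde S^\top(w_{inv},w_i^\rf)^\top,\quad
\tilde\epsilon^e=\epsilon^e+\sum_{j\in J}w^e_j\bm x^e_j,\quad
\Sigma_e=\E[\tilde{\bm X}^e(\tilde{\bm X}^e)^\top],\quad
C_e=\E[\tilde{\bm X}^e\tilde\epsilon^e].
\]
The representation is now a matrix $\Phi\in\R^{d\times d}$ of rank $r\ge1$, and the classifier is a vector $\theta\in\R^d$. The IRM constraint in environment $e$ is the normal equation
\begin{equation}\label{eq:normal}
\Phi\Sigma_e\Phi^\top\theta=\Phi\,\E[\tilde{\bm X}^e\bm y^e].
\end{equation}
Put $m=d-r+d/r$. Following \citet{arjovsky}, the partition is in \emph{linear general position of degree $r$} if $N>m$ and, for every nonzero $U\in\R^d$, the vectors $\Sigma_eU-C_e$, $e\in\Ep$, span a space of dimension greater than $d-r$.

\begin{theorem}\label{thm:scr}
Keep the hypotheses of Theorem~\ref{thm:main}, without Assumption~\ref{ass:suff}.
\begin{enumerate}
\item[(a)] With probability at least $\big(\frac p{p+1}\big)^{N-1}$, the following implication holds. If the partition is in linear general position of degree $r$ and $\Phi$ has rank $r$, then \eqref{eq:normal} holds on $\Ep$ exactly when $\Phi^\top\theta=B$ and $\Phi C_e=0$ on $\Ep$. Every such solution predicts $w^e_1\bm x^e_1+w^e_i\bm x^e_i$ in each environment, seen or unseen, with $w^e_i=w^\rf_i$.
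\item[(b)] Let $\rho=P(\omega(e)=1)$ and $0<\eta<1$. If $|\Etr|\ge\frac2\rho\big(m\log2+\log\frac1\eta\big)$, then $P(N>m)>1-\eta$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:scr}. Part~(a) is the original recovery claim. We read its phrase ``elicits an invariant predictor'' as a statement about the prediction, as the informal version there does. We do not claim that $\theta$ stays optimal on top of $\Phi$ in an unseen environment, which would need $\Phi C_e=0$ there too.

Part~(b) differs from the original, which asserts $P(N>m)>1-\eta$ whenever
\begin{equation}\label{eq:gamma}
|\Etr|>\frac m\gamma\log\frac1\eta,\qquad
\gamma=\frac1{k\sqrt{2n}}\exp\Big(-n\,\mathrm{KL}\Big(\frac\delta n\,\Big\|\,\frac1{\alpha k}\Big)\Big),\qquad n=c-2.
\end{equation}
Here $\mathrm{KL}$ is the divergence between Bernoulli laws. That assertion is false, because $\gamma$ can be far larger than $\rho$.

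\begin{proposition}\label{prop:false}
Fix $d$, $r$ and $\eta$. There are models with $\delta<(c-2)/2$, $\alpha>1$ and $|A_j|=\alpha k+1$ for all $j\in J$ in which \eqref{eq:gamma} holds and $P(N>m)$ is arbitrarily small.
\end{proposition}

\noindent The example is in Appendix~\ref{app:false}. With $\rho$ in place of $\gamma$, condition \eqref{eq:gamma} does suffice when $m\ge4$ and $\eta\le1/16$, since it then implies the condition in~(b).

\section{Discussion}\label{sec:discussion}

Recovery under partial invariance comes down to two facts. The IRM solution is an affine combination of the environments' weight vectors, and an environment near the reference tends to differ from it in coordinates that have many possible values. Sufficiency plays no role in keeping the feature of interest. It serves only to remove the other features.

Lemma~\ref{lem:proj} also gives the solution on an impure partition, a case that \citet{choraria} left uncharacterized. It does rely on exact constraints and on a feature covariance common to all environments. We have not addressed finite penalties or finite samples.

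\begin{thebibliography}{9}

\bibitem[Arjovsky et~al.(2019)]{arjovsky}
Arjovsky, M.; Bottou, L.; Gulrajani, I.; and Lopez-Paz, D. 2019.
Invariant Risk Minimization. arXiv:1907.02893.

\bibitem[Choraria et~al.(2023)]{choraria}
Choraria, M.; Ferwana, I.; Mani, A.; and Varshney, L.~R. 2023.
Learning Optimal Features via Partial Invariance.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 37(6). arXiv:2301.12067.

\bibitem[Goddard and Xiang(2026)]{goddard}
Goddard, A.; and Xiang, Y. 2026.
Partial Invariance for Classification under Structural Causal Models. arXiv:2611.02254.

\bibitem[Hasheminezhad and McKay(2010)]{switching}
Hasheminezhad, M.; and McKay, B.~D. 2010.
Combinatorial Estimates by the Switching Method.
\emph{Contemporary Mathematics}, 531: 209--221.

\bibitem[Lazzaretto et~al.(2024)]{lazzaretto}
Lazzaretto, M.; Peters, J.; and Pfister, N. 2024.
Invariant Subspace Decomposition. arXiv:2404.09962.

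\bibitem[Meinshausen and B\"uhlmann(2015)]{maximin}
Meinshausen, N.; and B\"uhlmann, P. 2015.
Maximin Effects in Inhomogeneous Large-Scale Data.
\emph{The Annals of Statistics}, 43(4): 1801--1830.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:lemma}

By \eqref{eq:risk}, $\Phi$ is feasible exactly when $\langle\Phi,W^e-\Phi\rangle=0$ for all $e\in\mathcal E$. This condition is affine in $W^e$, so it is equivalent to $\Phi\perp W-\Phi$ for all $W$ in the affine hull $H$. The shortest vector $V$ of $H$ is the orthogonal projection of the origin onto $H$, and is therefore feasible. For any feasible $\Phi$ and any $W\in H$, Pythagoras' theorem gives $\|W-\Phi\|^2=\|W\|^2-\|\Phi\|^2$. Applying this to the pairs $(W^e,\Phi)$, $(W^e,V)$ and $(V,\Phi)$ yields
\[
R^e(\Phi)-R^e(V)=\|V\|^2-\|\Phi\|^2=\|V-\Phi\|^2\qquad\text{for every }e\in\mathcal E.
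\]
Hence $V$ is the unique minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Given the oracle's answers, the accepted weight vectors are independent and uniform on the ball $\{W\in A:\|W-W^\rf\|_0\le\delta\}$. Take one of them, and let $D\subseteq J\cup\{i\}$ be the set of coordinates where it differs from $W^\rf$. For $|T|\le\delta$, the probability that $D=T$ is proportional to $\prod_{l\in T}(|A_l|-1)$.

Fix $j\in J$. Replacing $i$ by $j$ is a bijection from the sets containing $i$ but not $j$ to those containing $j$ but not $i$. It preserves size and multiplies the product by $(|A_j|-1)/(k-1)\ge\alpha$. Therefore
\[
\alpha\,P(i\in D,\ j\notin D)\le P(i\notin D,\ j\in D).
\]
Sum over the $c-2$ indices $j\in J$. When $i\in D$, at least $(c-2)-(\delta-1)$ of them lie outside $D$. In every case at most $\delta$ of them lie in $D$. So
\[
\alpha(c-1-\delta)\,P(i\in D)\le\delta\,P(i\notin D),
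\]
that is, $P(i\notin D)\ge p/(p+1)$. By independence of the $N-1$ accepted draws, the partition is pure with probability at least $(p/(p+1))^{N-1}$.

If it is pure, the affine hull of its weight vectors lies in $L=\{W\in\R^c:w_1=w_{inv},\ w_i=w_i^\rf\}$, and Lemma~\ref{lem:proj} gives~(a). Since $W^*$ is the unique shortest vector of $L$, the lemma also gives~(b).

We have not used Assumption~\ref{ass:suff}, and imposing it does no harm. An environment with weights $W^*$ that is added by hand, or is the reference, cannot spoil purity. Suppose instead that we condition on the event $F$ that some draw equals $W^*$. Given the oracle's answers, conditioning on purity keeps the draws independent and excludes only values other than $W^*$. Hence $P(F\mid\text{pure})\ge P(F)$, and Bayes' rule gives $P(\text{pure}\mid F)\ge P(\text{pure})$. \qed

\subsection{Proof of Theorem~\ref{thm:scr}}\label{app:scr}

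(a) By Theorem~\ref{thm:main}, it suffices to treat a pure partition. In any environment with $w_i^e=w_i^\rf$ we have $B^\top\tilde{\bm X}^e=w_1^e\bm x_1^e+w_i^e\bm x_i^e=\bm y^e-\tilde\epsilon^e$. With $U=\Phi^\top\theta-B$, equation \eqref{eq:normal} therefore reads
\[
\Phi(\Sigma_eU-C_e)=0.
\]
The kernel of $\Phi$ has dimension $d-r$. If the equation holds on $\Ep$, general position thus forces $U=0$, and then $\Phi C_e=0$ on $\Ep$. The converse follows by substitution.

\smallskip
\noindent (b) Put $t=|\Etr|$. Since $N-1$ is binomial with parameters $t$ and $\rho$, Markov's inequality gives
\[
P(N\le m)\le2^m\,\E[2^{-N}]=2^{m-1}(1-\rho/2)^t\le2^{m-1}\exp(-\rho t/2)\le\eta/2<\eta,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

Take $c=5$, $\delta=1$, $k=2$, $|A_j|=a\ge4$ for the three indices $j\in J$, and $\alpha=(a-1)/2$. The oracle accepts $1+1+3(a-1)$ of the $2a^3$ vectors in $A$, so
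\[
\rho=\frac{3a-1}{2a^3},\qquad\text{whereas}\qquad
\gamma=\frac{27}{8\sqrt6}\cdot\frac{(a-2)^2}{(a-1)^3}.
\]
As $a\to\infty$, the least $t=|\Etr|$ allowed by \eqref{eq:gamma} is $O(a)$. Since $m\ge1$, the event $N>m$ requires at least one accepted draw. Hence $P(N>m)\le t\rho=O(1/a)$. \qed

\end{document}
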